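# Dynamic Portfolio Selection with Few Revisions: Sharp Mean-Variance Bounds for Gaussian Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-period mean-variance policy of Li and Ng responds to current wealth in every period. This paper asks how much of its performance survives when a plan of investment amounts may be revised at only $m$ stopping times. The market has a riskless asset and independent Gaussian returns. Let $\Lambda$ be the sum of the squared one-period Sharpe ratios and $S_m$ the best terminal Sharpe ratio. When the one-period Sharpe ratios are exponentially small in $\Lambda$, as they are under sufficiently frequent trading, we prove
$$1+S_m^2=e^{\kappa\Lambda}(1+\Lambda/m)^{m-1}e^{O(m)}\qquad(m\ge1),$$
where $\kappa\in(0.735,0.739)$ is a universal constant. A single stop thus recovers about 74 percent of the full-feedback exponent, and $o(\Lambda)$ revisions recover no more. The bound from above on $S_m$ needs no condition on the trading frequency. When the one-period Sharpe ratio and $m$ are fixed instead, $S_m^2$ has exact order $T^{3m+1}$ over $T$ periods.

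**Key Words:** Multi-period mean-variance formulation, limited revisions, optimal stopping, square-root boundary.

## 1 Introduction

Li and Ng [9] solved the multi-period mean-variance problem in closed form, and Zhou and Li [15] solved its continuous-time counterpart. With a riskless asset and frequent trading, the optimal Sharpe ratio $S$ satisfies $1+S^2\approx e^\Lambda$. Li and Ng point out that their policy splits into an off-line term and an on-line term that is recomputed from wealth in every period. The on-line term is essential, since amounts fixed in advance give only $1+S^2=1+\Lambda$. We ask how far it can be reduced.

Policies fixed in advance are studied by Christiansen and Steffensen [5] and by Schweizer, Zivoi and Šikić [13]. Li and Zhou [10] study stopping at a goal, but their investor uses full feedback until the stop. The closest formulation to ours is that of Martini and Patry [12], who hedge an option with a given number of transactions at stopping times. When interventions are numerous, Åström and Bernhardsson [1] and Fukasawa [6] show that choosing their times adaptively reduces a quadratic error by a constant factor; see also Cai et al. [3]. Cheng and Chen [4] treat periodically sampled systems with control-dependent noise.

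We know of no earlier determination of the growth of the mean-variance frontier under a limited number of adaptive revisions. Under frequent trading, the first revision improves the frontier exponentially, while each of the next few improves it only by a factor of order $\Lambda$.

The exponent comes from Brownian motion crossing a square-root boundary. The link between such crossings and Ornstein–Uhlenbeck eigenvalues is classical (Breiman [2], Uchiyama [14]). The main new step is an inequality showing that no other plan and no other stopping rule has a better exponent. Its proof uses Doob's $h$-transform and the forward-backward martingale decomposition of Lyons and Zheng [11].

Section 2 formulates the problem and Section 3 states the results. Section 4 derives the lower bound on the variance, and Section 5 constructs matching policies. Section 6 treats a fixed one-period Sharpe ratio. Section 7 gives examples and Section 8 concludes.

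## 2 Mean-Variance Formulation with Limited Revisions

As in Section 5 of [9], wealth evolves by
$$x_{t+1}=s_tx_t+\mathbf P_t'\mathbf u_t,\qquad t=0,\dots,T-1.$$
Here $s_t>0$ is the sure return and $\mathbf u_t$ is the vector of amounts held in the risky assets. The excess returns $\mathbf P_t$ are assumed independent and Gaussian, with nonzero means and positive definite covariances. Put
$$\theta_t^2=E(\mathbf P_t)'\,Cov(\mathbf P_t)^{-1}E(\mathbf P_t),\qquad \Lambda_t=\sum_{k<t}\theta_k^2,\qquad \Lambda=\Lambda_T .$$

A *policy with $m$ revisions* has stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_m\le\tau_{m+1}=T$. At $\tau_j$ the investor uses the returns observed so far to choose a *plan*, that is, a list of amounts for all remaining periods. The plan is followed for $\tau_j\le t<\tau_{j+1}$. We count changes of plan, not the routine trades that carry a plan out. Monitoring is free, and liquidation counts as a revision.

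Let $G=x_T-x_0\prod_ts_t$, assumed square integrable. After rescaling the amounts by deterministic factors we may take $s_t=1$. Let $S_m$ be the supremum of $E(G)/\sqrt{Var(G)}$ over policies with $m$ revisions, and put $F_m=1+S_m^2$. These policies are closed under scalar multiplication, so their efficient frontier is
$$\inf Var(x_T)=\frac{\big(E(x_T)-x_0\prod_ts_t\big)^2}{F_m-1}.\tag{1}$$
For unrestricted policies, Eq. (76) of [9] is (1) with $F_m$ replaced by $\prod_t(1+\theta_t^2)$.

Following [9], we pass to a quadratic auxiliary problem. Since $\min_\lambda E(1-\lambda G)^2=Var(G)/E(G^2)$,
$$1/F_m=\inf E(1-G)^2 .$$
Randomization independent of the returns does not lower this infimum, because one can condition on it.

Let $V_j(t)$ be the same infimum when trading starts at date $t$ with $j$ revisions. For a deterministic plan, call $y_k=1-\sum_{t\le i<k}\mathbf P_i'\mathbf u_i$ the *gap*. Then
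$$V_0(t)=\frac1{1+\Lambda-\Lambda_t},\qquad V_j(t)=\inf E\big[y_\tau^2V_{j-1}(\tau)\big],\tag{2}$$
where the infimum is over deterministic plans and stopping times $t\le\tau\le T$. The first formula follows from the Cauchy–Schwarz inequality. The second follows by conditioning at the first revision and scaling the continuation by $y_\tau$.

If the revision dates are fixed in advance, the same recursion shows that $1+S^2$ is at most $(1+\Lambda/(m+1))^{m+1}$.

## 3 Bounds on the Efficient Frontier

For $b>0$ define
$$\nu(b)=-\frac12+\min\int_0^\infty\Big(\varphi'(z)^2+\frac{(z+b)^2}{4}\varphi(z)^2\Big)dz,\tag{3}$$
where the minimum is over $\varphi$ with $\varphi(0)=0$ and $\int_0^\infty\varphi^2=1$. Equivalently, $b$ is the largest zero of the parabolic cylinder function $D_{\nu(b)}$. Define
$$\kappa=\max_{b>0}\frac{2(\nu(b)-2)}{b^2}.\tag{4}$$
Lemma 1 below shows that $0.735<\kappa<0.739$. Unless stated otherwise, $C$ denotes a positive absolute constant whose value may change from line to line.

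**Theorem 1** *In every market of Section 2 and for every $m\ge1$,*
$$F_m\le C^m(1+\Lambda/m)^{m-1}e^{\kappa\Lambda}.$$

**Theorem 2** *Suppose in addition that*
$$\max_t\theta_t^2\le e^{-\kappa\Lambda}.\tag{5}$$
*Then for every $m\ge1$,*
$$F_m\ge C^{-m}(1+\Lambda/m)^{m-1}e^{\kappa\Lambda}.$$
*For $m=1$ this is achieved by a deterministic plan and a single liquidation.*

**Theorem 3** *In every market of Section 2, $F_m\le C^mT^{2m}(1+\Lambda)^{m+1}$. If $\theta_t=\theta$ for all $t$, then $F_m/T^{3m+1}$ lies between two positive constants depending only on $\theta$ and $m$.*

By (1), Theorem 1 is a lower bound on the variance of every policy with $m$ revisions. Under (5), as $\Lambda\to\infty$, the results compare as follows.

| Policies | Order of the best $1+S^2$ |
|---|---|
| No revision | $\Lambda$ |
| $m$ revisions at preset dates, $m$ fixed | $\Lambda^{m+1}$ |
| One stop | $e^{\kappa\Lambda}$ |
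| $m\ge1$ revisions, $m$ fixed | $\Lambda^{m-1}e^{\kappa\Lambda}$ |
| $1\le m=o(\Lambda)$ revisions | $e^{(\kappa+o(1))\Lambda}$ |
| Full feedback [9] | $e^{\Lambda}$ |

The range $m=o(\Lambda)$ cannot be enlarged. For $m\sim\alpha\Lambda$ with small $\alpha>0$, Theorems 1 and 2 give the exponent $\kappa+\alpha\log(1/\alpha)+O(\alpha)$, which exceeds $\kappa$. Theorem 3 shows that Theorem 2 needs some condition like (5): for fixed $m$, exponential growth of $F_m$ requires $T$ to be exponential in $\Lambda$.

## 4 Derivation of the Lower Bound on the Variance

We use the following standard facts [7], [8]. The minimum in (3) is a simple eigenvalue. Its minimizer $\varphi$ is positive on $(0,\infty)$ and proportional to $D_{\nu(b)}(z+b)$. The function $\nu$ is differentiable, with $\nu'(b)=\frac12\int(z+b)\varphi^2$. For an integer $n$, $e^{x^2/4}D_n(x)$ is the Hermite polynomial $He_n(x)$.

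**Lemma 1** *The maximum in (4) is attained, and*
$$\frac6{5+\sqrt{10}}\le\kappa\le\frac12+\frac3{4\pi}.$$

**Proof** The largest zero of $He_5$ has $b^2=5+\sqrt{10}$, which gives the left inequality. Taking $\varphi$ proportional to $ze^{-5z^2/12}$ in (3) gives $\nu(b)\le\frac65+b\sqrt{6/(5\pi)}+b^2/4$. Hence
$$\frac{2(\nu(b)-2)}{b^2}\le\frac12+\frac2b\sqrt{\frac6{5\pi}}-\frac8{5b^2}\le\frac12+\frac3{4\pi}.$$
The middle expression tends to $-\infty$ as $b\to0$ and to $1/2$ as $b\to\infty$. The maximum is therefore attained. Q.E.D.

Fix a maximizer $c$ and write $\nu=\nu(c)$. The definition of $\kappa$ and the first-order condition give
$$\kappa c^2/4=\nu/2-1,\qquad \nu'(c)=\kappa c.\tag{6}$$
In particular $\nu>2$. Since $\nu(\cdot)$ is increasing and $\nu(1)=2$, we also have $c>1$. Define
$$\mathcal L=\tfrac12\partial_z^2-\tfrac12(z+c)\partial_z,\qquad \psi(z)=e^{(z+c)^2/4}D_\nu(z+c).$$
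Then $\mathcal L\psi=-\frac\nu2\psi$, $\psi(0)=0$, and $\psi>0$ on $(0,\infty)$. At infinity, $\psi\sim z^\nu$ and $\psi'\sim\nu z^{\nu-1}$. Integrating the differential equation gives
$$e^{-(z+c)^2/2}\psi'(z)=\nu\int_z^\infty e^{-(v+c)^2/2}\psi(v)\,dv>0 .$$
Consequently $\inf_{z\ge0}\psi'(z)>0$.

Let $\rho=\varphi^2$ be the probability density on $(0,\infty)$ proportional to $\psi^2e^{-(z+c)^2/2}$, and put $f=\psi'/\psi-\kappa c$. Integration by parts and (6) give
$$\int f\rho=\tfrac12\int(z+c)\rho-\kappa c=0.\tag{7}$$
This is where the optimality of $c$ enters.

In the next lemma, $q$ represents an arbitrary plan, $e^{r/2}z_r$ is its gap, and $H$ is the squared Sharpe ratio that the plan has used up.

**Lemma 2** *Let $q$ be a bounded deterministic measurable function on $[0,R]$, let $W$ be a Brownian motion, and let*
$$dz_r=-\big(z_r/2+q(r)\big)dr+dW_r,\qquad z_0=1,\qquad H(r)=\int_0^rq^2 .$$
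*Let $w$ be positive and continuous on $[0,H(R)]$. For integers $0\le i\le H(R)$, let $w_i$ be its supremum on $[i,i+1)\cap[0,H(R)]$. Then every stopping time $\tau\le R$ of $z$ satisfies*
$$J:=E\left[\frac{e^\tau z_\tau^2\,e^{\kappa H(\tau)}}{w(H(\tau))}\right]\ge\frac1{C\sum_iw_i}.$$

**Proof** Put $g=q-c/2$, extended by zero after $R$. Put $A(r)=\int_0^rg^2$ and $a=(\kappa-\frac12)/2>0$.

*Step 1: change of measure.* Let $\mathbb P_0$ be the law of the diffusion with generator $\mathcal L$ started at 1, and let $W^0$ be its driving Brownian motion. By Girsanov's theorem, the law of $z$ up to $\tau$ has density $\exp(-\int_0^\tau g\,dW^0-A(\tau)/2)$ relative to $\mathbb P_0$.

Define $\mathbb Q$ by the $\mathbb P_0$-martingale density
$$e^{\nu r/2}\,\frac{\psi(z_r)}{\psi(1)}\,\mathbf 1\{z>0\text{ on }[0,r]\}.\tag{8}$$
Under $\mathbb Q$ the process stays positive, and $dW^0=(\psi'/\psi)(z)\,dr+d\widetilde W$ for a Brownian motion $\widetilde W$. Its generator is
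$$\mathcal Au=\psi^{-1}(\mathcal L+\tfrac\nu2)(\psi u)=\frac{(\rho u')'}{2\rho},$$
so it is reversible with stationary density $\rho$. The law $\mathbb Q$ does not depend on $q$.

Put
$$M_r=\int_0^rg\,d\widetilde W,\qquad N_r=\int_0^rg(v)f(z_v)\,dv,\qquad U(z)=\psi(z)/z^2 .$$
By (6), $\kappa H(r)=(\nu/2-1)r+\kappa c\int_0^rg+\kappa A(r)$. Discarding the paths that reach zero by time $\tau$, we obtain
$$J\ge\psi(1)\,E_{\mathbb Q}\left[\frac{\exp(-M_\tau-N_\tau+2aA(\tau))}{U(z_\tau)\,w(H(\tau))}\right].$$
Define
$$Y=\sup_r\big(N_r-aA(r)\big),\qquad Z=U(z_\tau)\,w(H(\tau))\,e^{-aA(\tau)}.$$
The integrand is at least $\exp(-M_\tau-Y-\log Z)$, and $E_{\mathbb Q}M_\tau=0$. Jensen's inequality gives
$$J\ge\psi(1)\,\frac{\exp(-E_{\mathbb Q}Y)}{E_{\mathbb Q}Z}.\tag{9}$$

Two facts will let us replace the starting point by the stationary law.

(a) $E_{\mathbb Q}\int_0^1f(z_r)^2dr<\infty$. Indeed, the density (8) at $r=1$ is square integrable. The relative entropy, which equals $\frac12E_{\mathbb Q}\int_0^1(\psi'/\psi)^2dr$, is therefore finite.

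(b) The law of $z_1$ under $\mathbb Q$ has a density relative to $\rho$ that lies in $L^2(\rho)$. Indeed, its Lebesgue density is at most $C\psi$ times a Gaussian density of variance $1-e^{-1}$.

*Step 2: $E_{\mathbb Q}Y\le C$.* Define $\chi$ by $\chi'(z)=2\rho(z)^{-1}\int_0^zf\rho$, so that $\mathcal A\chi=f$. Near zero, $\rho$ is of order $z^2$ and $f$ is of order $1/z$, so $\chi'$ is bounded there. By (7), also $\chi'(z)=-2\rho(z)^{-1}\int_z^\infty f\rho$, which is bounded at infinity. Thus $\chi'$ is bounded.

First start the $\mathcal A$-diffusion from $\rho$, and fix $R'>0$. The reversed process $\hat z_v=z_{R'-v}$ is again an $\mathcal A$-diffusion, with a driving Brownian motion $\widehat W$. Apply Itô's formula to $\chi$ over an interval in both directions of time and add the two results. The boundary terms cancel, so for $r\le R'$,
$$2N_r=-\int_0^rg(v)\chi'(z_v)\,d\widetilde W_v-\int_{R'-r}^{R'}g(R'-v)\chi'(\hat z_v)\,d\widehat W_v .$$
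This holds first for step functions $g$, and then for general $g$ by $L^2$ approximation, since $f\in L^2(\rho)$. The Burkholder–Davis–Gundy inequality yields
$$E_\rho\sup_{r\le R'}|N_r|^8\le C\,A(R')^4 .$$

If $Y>\ell\ge1$, then for some integer $i\ge0$ the process $N$ exceeds $a2^{i-1}\ell$ on the deterministic interval $\{r:A(r)\le2^i\ell\}$. Therefore
$$\Pr\nolimits_\rho(Y>\ell)\le C\sum_{i\ge0}(2^i\ell)^{-4}\le C\ell^{-4}.$$
Hence $E_\rho Y^2\le C$, uniformly in $g$.

Now return to $\mathbb Q$. Since $gf-ag^2\le f^2/(4a)$,
$$Y\le\frac1{4a}\int_0^1f(z_r)^2dr+\sup_{r\ge1}\big(N_r-N_1-a(A(r)-A(1))\big).$$
The first term has bounded mean by (a). The second has bounded mean by the Markov property, (b), the Cauchy–Schwarz inequality and the stationary estimate.

*Step 3: $E_{\mathbb Q}Z\le C\sum_iw_i$.* Choose a smooth, compactly supported $\gamma\ge0$ on $[0,\infty)$ that equals $1+\nu z$ near zero. Put $\bar U=\gamma/\psi+z^\nu$. Then $U\le C\bar U$ and $\bar U\in L^2(\rho)$.

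Since $c>1$, the function $(\mathcal L+\frac\nu2)\gamma$ is negative near zero. Hence $\mathcal A(\gamma/\psi)$ is bounded above. The function $\mathcal Az^\nu$ is bounded near zero and tends to $-\infty$ at infinity. Thus $\mathcal A\bar U\le C$.

For an integer $j\ge0$, apply Itô's formula between $j$ and $(\tau\vee j)\wedge(j+1)$, with localization and Fatou's lemma. This gives
$$E_{\mathbb Q}[U(z_\tau);\,j\le\tau<j+1]\le C\big(E_{\mathbb Q}\bar U(z_j)+1\big)\le C.\tag{10}$$
The last inequality uses $z_0=1$ when $j=0$, and (b) with stationarity when $j\ge1$.

Let $r_i$ be the first time at which $H$ reaches $i$. If $i\le H(r)<i+1$, integrating $c^2/4\le2q^2+2g^2$ over $[r_i,r]$ gives $c^2(r-r_i)/4\le2+2A(r)$. Hence
$$w(H(r))e^{-aA(r)}\le e^a\sum_iw_i\,\mathbf 1\{r\ge r_i\}\,e^{-ac^2(r-r_i)/8}.$$
The suprema of the right side over the intervals $[j,j+1)$ sum to at most $C\sum_iw_i$. Together with (10), this bounds $E_{\mathbb Q}Z$ as claimed.

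Substituting Steps 2 and 3 into (9) proves the lemma. Q.E.D.

**Lemma 3** *Fix a starting date $t$ and put $L=\Lambda-\Lambda_t$. For every deterministic plan, every stopping time $t\le\tau\le T$ and every $0<\delta\le1$,*
$$E\big[y_\tau^2V_0(\tau)\big]\ge e^{-\kappa L}/C,\qquad E\big[y_\tau^2e^{(\kappa+\delta)(\Lambda_\tau-\Lambda_t)}\big]\ge\delta/C.\tag{11}$$

**Proof** The gains $\mathbf P_k'\mathbf u_k$ are independent Gaussian variables. Their means $\mu_k$ and variances $v_k$ satisfy $\mu_k^2\le\theta_k^2v_k$. The residuals from regressing the returns on these gains are independent of the gains. After conditioning on the residuals, we may assume that $\tau$ is a stopping time of $y$.

Set $r_k=\log(1+\sum_{t\le i<k}v_i)$ and $R=r_T$. Set $q(r)=e^{r/2}\mu_k/v_k$ on $[r_k,r_{k+1})$; this interval is empty when $v_k=0$. For the process of Lemma 2, the increments of $e^{r/2}z_r$ over these intervals are independent, with laws $N(-\mu_k,v_k)$. We may therefore identify $y_k$ with $e^{r_k/2}z_{r_k}$.

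Then $r_\tau$ is a stopping time of $z$. Each nonempty interval adds $\mu_k^2/v_k$ to $H$, so $H(r_k)\le\Lambda_k-\Lambda_t$ for all $k$.

For the first inequality, apply Lemma 2 with $w(v)=(1+L-v)e^{-\kappa(L-v)}$, for which $\sum w_i\le C$. For the second, apply it with $w(v)=e^{-\delta v}$, for which $\sum w_i\le2/\delta$. In both cases, replacing $H(r_\tau)$ by $\Lambda_\tau-\Lambda_t$ can only increase the expectation. Q.E.D.

**Proof of Theorem 1** The first inequality in (11) gives $V_1(t)\ge C^{-1}e^{-(\kappa+\delta)(\Lambda-\Lambda_t)}$ for all $t$. Induction using (2) and the second inequality gives
$$V_m(t)\ge C^{-m}\delta^{m-1}e^{-(\kappa+\delta)(\Lambda-\Lambda_t)}.$$
Take $t=0$ and $\delta=m/(m+\Lambda)$, so that $e^{\delta\Lambda}\le e^m$. Q.E.D.

## 5 Derivation of Matching Policies

Assume (5) and write $h=e^{-\kappa\Lambda}$. For a starting date $t$, now put
$$r_k=4(\Lambda_k-\Lambda_t)/c^2,\qquad R=r_T.$$
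By (6), $\kappa(\Lambda_k-\Lambda_t)=(\nu/2-1)r_k$. The steps $\Delta_k=r_{k+1}-r_k$ are at most $4h$.

Fix a constant $z_0\ge1$. The *exponential plan* takes $\mathbf u_k$ to be the positive multiple of $Cov(\mathbf P_k)^{-1}E(\mathbf P_k)$ whose gain has variance $(e^{r_{k+1}}-e^{r_k})/z_0^2$.

Interpolate the returns with independent Gaussian bridges, one per period, to obtain a Brownian motion $W$ with
$$\int_{r_k}^{r_{k+1}}e^{r/2}dW_r=-z_0\big(\mathbf P_k-E(\mathbf P_k)\big)'\mathbf u_k .$$
Let $z$ solve $dz=-\frac12(z+c)dr+dW$, starting from $z_0$. Given a stopping time $\zeta\le R$ of $z$, let $\tau$ be the first date with $r_\tau\ge\zeta$. This is a randomized stopping time of the returns. As noted in Section 2, the randomization can be removed without loss.

**Lemma 4** *For the exponential plan,*
$$E[y_\tau^2\mid z_r,\ r\le\zeta]\le Ce^\zeta(z_\zeta^2+h).$$

**Proof** The sequences $z_0y_k$ and $e^{r_k/2}z_{r_k}$ have the same initial value and the same noise. Their mean decrements in period $k$ are, respectively,
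$$\frac c2\Big(\Delta_k\int_{r_k}^{r_{k+1}}e^rdr\Big)^{1/2}\qquad\text{and}\qquad\frac c2\int_{r_k}^{r_{k+1}}e^{r/2}dr .$$
Both lie between $\frac c2\Delta_ke^{r_k/2}$ and $\frac c2\Delta_ke^{r_{k+1}/2}$. Summing the differences gives $|z_0y_k-e^{r_k/2}z_{r_k}|\le Che^{r_k/2}$.

The time $r_\tau$ is known at $\zeta$, and $r_\tau-\zeta\le4h$. The increment of $e^{r/2}z_r$ over $[\zeta,r_\tau]$ therefore has conditional second moment at most $Che^\zeta$. Q.E.D.

**Proof of Theorem 2** Fix $m$ and put $d_t=m/\big(m+4(\Lambda-\Lambda_t)/c^2\big)$. We prove by induction that, for an absolute constant $C_1$ and all $t$,
$$V_j(t)\le C_1^{\,j}\,d_t^{\,j-1}e^{-\kappa(\Lambda-\Lambda_t)},\qquad 1\le j\le m.\tag{12}$$
Since $d_0\le C/(1+\Lambda/m)$, the case $j=m$, $t=0$ gives the theorem.

*One revision.* Take $z_0=1$. Let $\zeta$ be the first zero of $z$, or $R$ if there is none, and liquidate at $\tau$.

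We have $z^2\le C\psi(z)$ for $z\ge0$, and $z_\zeta=0$ unless $\zeta=R$. The martingale $e^{\nu r/2}\psi(z_r)$, stopped at $\zeta$, therefore gives
$$E[e^\zeta z_\zeta^2]\le Ce^{(1-\nu/2)R}=Ce^{-\kappa(\Lambda-\Lambda_t)}.$$
The process $e^r((z_r+c)^2-1)$ is also a martingale, and $(z_\zeta+c)^2-1\ge c^2-1>0$. Hence $E(e^\zeta)\le C$. Lemma 4 and $h\le e^{-\kappa(\Lambda-\Lambda_t)}$ now give (12) for $j=1$.

*Further revisions.* An investor with revisions to spare stops slightly before the gap closes. Put $\delta(r)=m/(m+R-r)$. Then $\delta(r_k)=d_k$, $\delta\le1$ and $\delta'=\delta^2/m$.

Let $p=\nu+6$. The function $\psi+(\mathcal L+\frac\nu2+2)z^p$ has leading term $-z^p$, so it is bounded above on $[0,\infty)$. Choose an absolute constant $K>0$ such that $\frac K2\inf\psi'$ exceeds this bound.

Take $z_0=K+2$. Let $\zeta$ be the first time at which $z_r=(K+1)\delta(r)$, or $R$ if there is none. For $z\ge(K+1)\delta(r)$ define
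$$\Phi(r,z)=\psi\big(z-K\delta(r)\big)+\delta(r)z^p .$$
Since $\psi$ is increasing and $0\le\delta'\le\delta\le1$,
$$\big(\partial_r+\mathcal L+\tfrac\nu2+\delta\big)\Phi\le\delta\Big[-\tfrac K2\psi'(z-K\delta)+\psi(z)+\big(\mathcal L+\tfrac\nu2+2\big)z^p\Big]\le0 .$$
For $j\le m$ we have $(\delta^j)'/\delta^j\le\delta$. Thus $e^{\nu r/2}\delta(r)^j\Phi(r,z_r)$, stopped at $\zeta$, is a nonnegative supermartingale.

At the stopping time, $z_\zeta^2\le C\delta(\zeta)\Phi(\zeta,z_\zeta)$. On the barrier this follows from $\Phi\ge\psi(\delta)\ge\delta\inf\psi'$. At time $R$ it follows from $\delta=1$ and $z_\zeta\ge1$. Moreover,
$$h\le C(1+4\Lambda/c^2)^{-2}\le C\delta(\zeta)^2\le Cz_\zeta^2 .$$
Since $\Phi(0,z_0)\le C$, optional stopping gives
$$E\big[e^{\nu\zeta/2}(z_\zeta^2+h)\,\delta(\zeta)^{j-1}\big]\le C\,d_t^{\,j}.\tag{13}$$

Assume (12) for some $j<m$. The function $\delta(r)^{j-1}e^{(\nu/2-1)r}$ has logarithmic derivative at most $\nu/2$, so it grows by at most an absolute factor between $\zeta$ and $r_\tau$. By (2), Lemma 4 and (13),
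$$V_{j+1}(t)\le C_1^{\,j}e^{-\kappa(\Lambda-\Lambda_t)}E\big[y_\tau^2\,\delta(r_\tau)^{j-1}e^{(\nu/2-1)r_\tau}\big]\le C\,C_1^{\,j}\,d_t^{\,j}e^{-\kappa(\Lambda-\Lambda_t)}.$$
Here $C$ does not depend on $C_1$, $j$ or $m$. Taking $C_1$ large enough completes the induction. Q.E.D.

## 6 Investment Situations with a Fixed One-Period Sharpe Ratio

When periods are not short, the gap overshoots zero between dates. The accuracy of each stop then limits the frontier.

**Proof of Theorem 3** Under a deterministic plan, $y_k$ has law $N(1-\mu,v)$ with $\mu^2\le\Lambda v$. If $|\mu|\ge1/2$, its density is at most $C\sqrt\Lambda$. If $|\mu|<1/2$, then either $y_k=1$ or its density on $[-\frac14,\frac14]$ is at most $C$. For $\varepsilon\le1/4$, a union bound gives
$$\Pr\big(\min_k|y_k|\le\varepsilon\big)\le CT\sqrt{1+\Lambda}\;\varepsilon .$$
Choosing $\varepsilon$ so that the right side is $1/2$ shows that $E(y_\tau^2)\ge1/(CT^2(1+\Lambda))$ for every $\tau$. The first assertion follows from (2).

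Now let $\theta_t=\theta$, and allow $C$ to depend on $\theta$. We construct, for large $N$, a plan over $3N$ periods and a stopping time with
$$E(y_\tau^2)\le CN^{-3}.\tag{14}$$
This suffices. Take $N=\lfloor T/(3m+3)\rfloor$ and use (14) $m$ times in (2). At least $3N$ periods remain, so $V_m(0)\le C^{m+1}N^{-3m-1}$.

The plan sweeps the mean of the gap through zero, in steps that are finest where a crossing is most likely. This is the companding idea of scalar quantization.

Normalize the portfolio $Cov(\mathbf P_k)^{-1}E(\mathbf P_k)$ so that one unit has gain $X_k\sim N(\theta,1)$. Put $\varepsilon=N^{-1/2}$ and $\ell=\theta\sum_{i\le N}1/i$. Hold $(1-\varepsilon\ell)/(N\theta)$ units in each of the first $N$ periods. In the next $2N$ periods hold
$$\varepsilon,\ \frac\varepsilon2,\ \dots,\ \frac\varepsilon N,\ \frac\varepsilon N,\ \dots,\ \frac\varepsilon2,\ \varepsilon$$
units. Counting dates from the start of the plan, stop at the first $k\ge N$ with $y_k\le0$, or at $3N$ if there is none.

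For $N\le k\le3N$, the variable $\eta_k=y_k/\varepsilon$ is Gaussian with variance between $1/C$ and $C$. Its mean decreases from $\ell$ to $-\ell$. Its density at $x$ is at most $C\exp(-3|x-E\eta_k|/\theta)$.

Before a step of size $\varepsilon/i$, we have $|E\eta_k|\ge\theta\log(N/(2i))$. The density is then at most $C(i/N)^3e^{3|x|/\theta}$. Since $X_k$ is independent of $\eta_k$,
$$E[\eta_{k+1}^2;\ \eta_k>0\ge\eta_{k+1}]\le E\big[(X_k/i)^2;\ 0<\eta_k\le X_k/i\big]\le CN^{-3}E\big[|X_k|^3e^{3|X_k|/\theta}\big].$$
The $2N$ steps thus contribute at most $CN^{-2}$ to $E(\eta_\tau^2)$. The two remaining contributions, $E[\eta_N^2;\eta_N\le0]$ and $E[\eta_{3N}^2;\eta_{3N}>0]$, are at most $Ce^{-3\ell/\theta}\le CN^{-3}$. Multiplying by $\varepsilon^2$ gives (14). Q.E.D.

Preset revision dates give order $T^{m+1}$ in this setting. A revision is therefore worth a factor $T^3$ when its time is chosen adaptively, and a factor $T$ when it is not.

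## 7 Illustrative Cases

**Example 1** At the largest zeros of $He_3,\dots,He_7$, the ratio in (4) is approximately $0.667$, $0.734$, $0.735$, $0.724$ and $0.711$. Interpolation suggests $\kappa\approx0.7375$ and $c^2\approx6.7$. These numerical values are not used in the proofs. They indicate that, in a stationary market, the amounts of the exponential plan grow roughly like $e^{0.30\Lambda_t}$ until the stop.

**Example 2** Consider monthly trading for twenty years with an annual Sharpe ratio of $0.5$. Then $\theta_t^2=1/48$ and $\Lambda=5$. Since $e^{-5\kappa}>0.024>1/48$, condition (5) holds. We have not computed the constant $C$, so the theorems give orders of growth and not numerical Sharpe ratios.

**Example 3** The frontier of [9] depends only on means and covariances, but Theorem 1 cannot be extended to all laws with given means and covariances. Let the excess returns of one asset be independent, equal to 1 with probability $B$ and to 0 otherwise. Hold one unit until the first gain and then liquidate. This gives
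$$E(1-G)^2=(1-B)^T=\prod_t(1+\theta_t^2)^{-1}.$$
In this market one stop attains the unrestricted frontier.

## 8 Conclusions

For independent Gaussian returns with a riskless asset, we have determined how far the on-line part of the Li–Ng policy can be reduced. Under the frequent-trading condition (5), a deterministic plan with one stop attains the exponent $\kappa\approx0.74$, compared with 1 for full feedback. At any trading frequency, a larger exponent requires a number of revisions at least proportional to $\Lambda$. For a fixed one-period Sharpe ratio and fixed $m$, the best squared Sharpe ratio has order $T^{3m+1}$. A remaining question is the exact exponent for $m\sim\alpha\Lambda$, which our bounds determine only up to $O(\alpha)$.
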